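# A SHORT PROOF THAT POLYNOMIAL MAPPINGS PRESERVING NONDEGENERATE GAUSSIANITY ARE AFFINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Ehsandoust, Rivet, Babaie-Zadeh and Jutten states that an invertible polynomial mapping which takes a nondegenerate Gaussian vector to a Gaussian vector is affine. This paper proves it in one paragraph, by applying Fatou's lemma to a single exponential moment. No Jacobian, whitening or tail estimate for polynomials is needed. The proof does not use invertibility, and it only requires each output to be Gaussian on its own. It therefore also justifies the output-by-output cost function that those authors use to linearize polynomial mixtures of such sources.

***Index Terms***— Gaussian Signals, Polynomial Mappings, Exponential Moments, Blind Linearization, Blind Source Separation

## 1. INTRODUCTION

Sensors often record nonlinear combinations of the signals of interest, whereas most processing tools are designed for linear ones. When the nonlinearity is unknown, one needs a statistical test that tells whether it has been removed. For Gaussian sources and invertible polynomial nonlinearities, Ehsandoust et al. [1] gave such a test: jointly Gaussian outputs force the mapping to be affine. The aim here is a simpler proof of their theorem.

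The argument in [1] transforms the probability density function (pdf) by the Jacobian formula, takes logarithms, and compares growth rates along one line. Mappings that preserve normality had been studied much earlier by Linnik and Eidlin [2], and Eidlin [3] showed that the algebraic ones preserve the level sets of the density. For Borel bijections tested on several Gaussian inputs, see [4].

The closest earlier result in spirit is the tail estimate in Janson's book [5, Theorem 6.12]. If $Y$ is a polynomial of degree exactly $d\ge1$ in independent standard Gaussian variables, then for some $c,C>0$ and all large $t$,

$$e^{-Ct^{2/d}}\le \mathbb P(|Y|>t)\le e^{-ct^{2/d}}.$$

The lower bound already implies Theorem 1 below. Thus neither that statement nor the idea that nonlinear polynomials have tails too heavy to be Gaussian is new. Moving in a direction where the leading terms of a polynomial do not vanish is also a standard device, familiar from Noether normalization. The contribution is a direct argument in which one pointwise limit replaces both the Jacobian calculation and the tail estimate. It uses none of the results in [1–5].

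**Application to Nonlinear Blind Source Separation (BSS):** Unknown sources $\mathbf s(t)$ pass through an unknown mixture $\mathbf f$ and then through an adjustable mapping $\mathbf g$:

$$\mathbf x(t)=\mathbf f(\mathbf s(t)),\qquad \mathbf y(t)=\mathbf g(\mathbf x(t)). \tag{1}$$

The proposal of [1] is to tune $\mathbf g$ until the outputs are Gaussian. If the sources are nondegenerate Gaussian and both mappings are polynomial, what remains is a linear mixture.

Section 2 contains the theorem and its proof. Section 3 applies it to the algorithm of [1], and Section 4 works through an example. Section 5 compares the proofs and notes an extension.

## 2. THEORETICAL BASIS

**Definition.** A mapping $\mathbf p=(p_1,\dots,p_M)^T:\mathbb R^N\to\mathbb R^M$ is *polynomial* if every $p_i$ is a real polynomial in $N$ variables. A Gaussian vector is *nondegenerate* if its covariance matrix is nonsingular. Its pdf is then $e^{-Q}$ for a polynomial $Q$ of degree 2, whose constant term absorbs the normalizing factor.

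**Theorem 1.** *Let $\mathbf s$ be a nondegenerate Gaussian vector in $\mathbb R^N$, and let $\mathbf p:\mathbb R^N\to\mathbb R^M$ be a polynomial mapping. If each output $y_i=p_i(\mathbf s)$ is Gaussian (possibly constant), then there are a matrix $\mathbf A$ and a vector $\mathbf b$ such that $\mathbf p(\mathbf u)=\mathbf A\mathbf u+\mathbf b$ for all $\mathbf u\in\mathbb R^N$.*

Theorem 1 of [1] is the special case where $M=N$, $\mathbf p$ is invertible and the outputs are jointly Gaussian. Nondegeneracy is implicit there, since the source covariance matrix is inverted.

The idea is that Gaussian decay absorbs the growth of $e^{|t|^{3/2}}$, but not that of $e^{|t|^3}$.

*Proof.* Let $e^{-Q}$ be the pdf of $\mathbf s$. Fix $i$ and put $F=\exp(|p_i|^{3/2}-Q)$. Since $y_i$ is Gaussian and $3/2<2$,

$$\int_{\mathbb R^N}F(\mathbf u)\,d\mathbf u=\mathbb E\big[e^{|y_i|^{3/2}}\big]<\infty. \tag{2}$$

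Suppose that $p_i$ has degree $d\ge2$. Its terms of degree $d$ form a nonzero polynomial, which takes a value $a\ne0$ at some point $\mathbf v$. For each fixed $\mathbf u$, as $n\to\infty$,

$$p_i(\mathbf u+n\mathbf v)=an^d+O(n^{d-1}),\qquad Q(\mathbf u+n\mathbf v)=O(n^2). \tag{3}$$

Since $3d/2>2$, we get $F(\mathbf u+n\mathbf v)\to\infty$ for every $\mathbf u$. Translation does not change the integral of $F$, and $F\ge0$, so Fatou's lemma gives

$$\int F(\mathbf u)\,d\mathbf u=\liminf_{n\to\infty}\int F(\mathbf u+n\mathbf v)\,d\mathbf u\ \ge\int\liminf_{n\to\infty}F(\mathbf u+n\mathbf v)\,d\mathbf u=\infty.$$

This contradicts (2). Hence every $p_i$ has degree at most 1. ∎

**Corollary 1.** *In model (1), let $\mathbf f$ and $\mathbf g$ be polynomial mappings. Suppose that at one instant $t_0$ the vector $\mathbf s(t_0)$ is nondegenerate Gaussian and each $y_i(t_0)$ is Gaussian. Then $\mathbf y(t)=\mathbf A\mathbf s(t)+\mathbf b$ for all $t$, with constant $\mathbf A$ and $\mathbf b$. If $\mathbf s(t_0)$ and $\mathbf y(t_0)$ have zero mean, then $\mathbf b=\mathbf 0$.*

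*Proof.* Apply Theorem 1 to $\mathbf g\circ\mathbf f$. For the last claim, take expectations at $t_0$. ∎

Degenerate sources need no new argument. A nonconstant Gaussian vector can be written as $\mathbf s=\boldsymbol\mu+\mathbf B\mathbf z$, with $\mathbf z$ standard Gaussian and $\mathbf B$ of full column rank. If the outputs are Gaussian, Theorem 1 applied to $\mathbf z\mapsto\mathbf p(\boldsymbol\mu+\mathbf B\mathbf z)$ shows that $\mathbf p$ is affine on the support of $\mathbf s$. It need not be affine elsewhere: the invertible mapping $(u_1+u_2^2,\,u_2)$ leaves the source $(s_1,0)$ unchanged.

## 3. CONSEQUENCE FOR THE ALGORITHM

The algorithm of [1] searches the polynomial mappings $\mathbf g$ of bounded degree for a minimizer of

$$\mathcal C(\mathbf g)=\sum_{i=1}^N\mathcal J(y_i)^2. \tag{4}$$

Here $\mathcal J(y_i)\in[0,\infty]$ is the neg-entropy, that is, the Kullback–Leibler divergence of the law of $y_i$ from the Gaussian law with the same mean and variance. It vanishes exactly when $y_i$ is Gaussian.

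This cost sees only the marginal laws, and the search includes non-invertible mappings. A theorem that assumes invertibility and joint Gaussianity therefore does not directly describe its zeros. Theorem 1 does.

**Corollary 2.** *Let $\mathbf s$ be nondegenerate Gaussian, let $\mathbf f,\mathbf g:\mathbb R^N\to\mathbb R^N$ be polynomial, and suppose that no entry of $\mathbf y=\mathbf g(\mathbf f(\mathbf s))$ is constant. Then $\mathcal C(\mathbf g)=0$ if and only if $\mathbf g\circ\mathbf f$ is affine. In that case, $\mathbf g\circ\mathbf f$ is invertible if and only if the covariance matrix of $\mathbf y$ is nonsingular.*

*Proof.* Zero cost means that each $y_i$ is Gaussian, so Theorem 1 applies. Conversely, affine functions of $\mathbf s$ are Gaussian. Finally, if $\mathbf y=\mathbf A\mathbf s+\mathbf b$, the covariance matrices satisfy $\det\mathbf K_{\mathbf y}=(\det\mathbf A)^2\det\mathbf K_{\mathbf s}$. ∎

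## 4. WORKED EXAMPLE

Take two independent standard Gaussian sources and the following variant of the mixture simulated in [1]:

$$\mathbf p(\mathbf u)=\begin{bmatrix}u_1+(u_1-u_2)^2\\ u_2+(u_1-u_2)^2\end{bmatrix}. \tag{5}$$

It is invertible, because $p_1-p_2=u_1-u_2$ determines the added term. With $\mathbf v=(1,0)^T$ we have $p_1(\mathbf u+n\mathbf v)=n^2+O(n)$, so $\ln F(\mathbf u+n\mathbf v)=n^3+O(n^2)$. The expectation in (2) is then infinite, and the first output is not Gaussian.

The example also shows why the direction must be chosen to suit the polynomial. The proof in [1] restricts $\mathbf p$ to the diagonal $u_1=\dots=u_N$, finds that the restriction is affine, and concludes the same for $\mathbf p$. That last step fails for (5), which is the identity on the diagonal. It can be repaired by choosing a line on which $\mathbf p$ keeps its degree and its Jacobian determinant is not identically zero.

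## 5. DISCUSSION AND FUTURE WORKS

With this repair, the proof in [1] needs the nonlinear change-of-variables theorem, attention to the zeros and growth of the Jacobian determinant, and positive definiteness of the output covariance to exclude cancellation between outputs. Only then does it compare growth rates. Section 2 goes straight to that comparison, one output at a time. The route through [5] rests on a quantitative lower bound for the tail of a polynomial, which contains the whole difficulty. Here the error terms in (3) may depend on $\mathbf u$ in any way, since Fatou's lemma asks for no uniformity.

The proof also extends beyond Gaussian signals. Let $\alpha,\beta,c,C>0$. Suppose that the pdf of $\mathbf s$ is everywhere at least $ce^{-C\|\mathbf u\|^\beta}$, and that a polynomial $p$ of degree $d\ge1$ satisfies $\mathbb E[e^{|p(\mathbf s)|^\alpha}]<\infty$. Then $F(\mathbf u)=\exp(|p(\mathbf u)|^\alpha-C\|\mathbf u\|^\beta)$ is integrable, and the same argument gives $\alpha d\le\beta$.

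All these results concern exact distributions. For practical use, it would be valuable to bound the nonlinear coefficients of $\mathbf g\circ\mathbf f$ explicitly when the cost (4) is merely small, with the dimension, degree and output variances fixed. That question is not addressed here.
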